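\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Task-Aware Network Coding Is Either PCA or Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In task-aware network coding, sources observe parts of a random vector, edges carry a limited number of linear measurements, and each receiver estimates its own linear task. The optimal loss was known only in special cases, even on the butterfly network. We determine, for every fixed acyclic network, whether it can be computed. If one max-flow equation holds at each source, principal component analysis (PCA) gives an optimal code, and coding several samples jointly gains nothing. For every other network, including the butterfly, there is a constant $\eps>0$ such that approximating the optimal loss within a factor $1+\eps$ is NP-hard at block length one, and is impossible for any algorithm when the block length is unrestricted. This holds even for white data. On these networks the block length needed to approach the optimum has no computable bound, and no effective family of lower bounds is tight. The proof shows that low-rank approximation with one extra rank constraint simulates quadratic programs over arbitrarily many projections, uniformly in the block length. It then applies $\mathrm{MIP}^*=\mathrm{RE}$.
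\end{abstract}

\section{Introduction}

A sensor network usually collects more data than its links can carry, and its receivers usually want that data for different purposes. On a single link with a linear task, the best linear compression is given by PCA. In a network, a relay may combine measurements from several sensors, and one measurement may serve several tasks. The encoders must then be designed together.

\citet{cheng} formulated this problem on the butterfly network. They derived a PCA lower bound on the total task loss and gave conditions under which it is met. In all other cases they used gradient descent, which may stop at a local optimum. Their work leaves two questions. What is the optimal loss when the PCA bound is not met? And how does the answer depend on the network?

We show that the networks split into two classes. In the first, a PCA formula is always exact. In the second, there is no efficient algorithm for the optimal loss unless $\mathrm{P}=\mathrm{NP}$. One might hope that long blocks remove this difficulty, as they often do in information theory. Here they make the optimal loss uncomputable. The six-node butterfly belongs to the second class.

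\textbf{Related work.} Linear compression over general acyclic networks was studied by \citet{goela}, who gave an iterative method and cut-set bounds. Their model contains the distributed Karhunen--Lo\`eve transform of \citet{gastpar}. For sensors that report to a fusion center, \citet{luo} proved that one-shot design is NP-hard in general, and \citet{xiao} found a closed form when the center receives a noiseless sum. Our tractable class combines that kind of solution with the algebraic method of \citet{koetter}. Related NP-hardness results concern quadratic optimization over Grassmannians \citep{lai} and the unbalanced Procrustes problem \citep{shu}.

Exact solvability of network coding is undecidable when the network is part of the input \citep{li}; see \citet{kuhne} for the underlying linear representability problem. The closest work in method is that of \citet{wydaeghe}. It derives uncomputability of Gaussian network capacity from $\mathrm{MIP}^*=\mathrm{RE}$ \citep{ji}, using the block length as the dimension of a family of projections. We start from the same kind of optimization problem over projections. That work covers nonlinear codes, but it uses specially built networks with many users or relays. Here the network is given in advance and may have only three nodes, so the whole computation has to be placed in the task matrices.

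\textbf{Contributions.} First, we classify all fixed networks by a max-flow condition (Theorem~\ref{thm:main}). Second, we show that every network that violates the condition simulates arbitrary projection programs, with a constant gap and at all block lengths simultaneously (Theorem~\ref{thm:sim}). Third, we give an optimal code for every network that satisfies the condition, and we rule out computable block lengths and tight effective converses for all the others (Corollary~\ref{cor:noalg}).

\section{Preliminaries}

Projections are real and orthogonal unless stated otherwise. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Network Coding and Cuts}

A \emph{network} is a finite directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$ with disjoint sets $\cS$ of sources and $\cT$ of receivers. Sources have no incoming edges and receivers have no outgoing edges. Parallel edges are allowed and model unequal capacities. For $\cA\subseteq\cS$ and $\cB\subseteq\cT$, let $\rho(\cA,\cB)$ be the size of a minimum edge cut between them. It equals the maximum number of edge-disjoint paths from $\cA$ to $\cB$. The next lemma is standard \citep{koetter}.

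\begin{lemma}\label{lem:cut}
(a) Suppose that every edge carries a vector in $\R^d$ and all nodes act linearly. When the sources outside $\cA$ send zero, the map from the signals sent by $\cA$ to those received by $\cB$ has rank at most $d\rho(\cA,\cB)$.

(b) For $d=1$, the relay coefficients can be chosen so that the transfer matrix $H$, from the edges leaving the sources to the edges entering the receivers, satisfies $\rank H[\cB,\cA]=\rho(\cA,\cB)$ for all $\cA$ and $\cB$.
\end{lemma}

\begin{proof}
If the vectors on a minimum cut vanish, so do those received by $\cB$. This gives (a). Routing along disjoint paths shows that some minor of $H[\cB,\cA]$ of order $\rho(\cA,\cB)$ is a nonzero polynomial in the relay coefficients. Choose coefficients at which none of these finitely many polynomials vanishes.
\end{proof}

We fix such an $H$. All codes that we construct use these relay coefficients separately on each coordinate of the edge vectors. We call one such coordinate a \emph{slot}.

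\subsection{Task-aware PCA}

Let $x$ be centered with covariance $\Psi$. Identify the functional $v^\top x$ with the vector $\Psi^{1/2}v$, so that covariance becomes the dot product. Suppose a receiver knows the functionals in the range of a projection $P$. Its least linear mean squared error for the task $Kx$ is
\begin{equation}\label{eq:pca}
\Tr\big(\Psi^{1/2}K^\top K\Psi^{1/2}(I-P)\big).
\end{equation}
For $\Gamma\succeq0$, the maximum of $\Tr(\Gamma P)$ over projections of rank at most $d$ is the sum of the $d$ largest eigenvalues of $\Gamma$. We denote this sum by $\operatorname{top}_d(\Gamma)$, and set it to $\Tr\Gamma$ when $d$ exceeds the dimension.

\subsection{Projection Programs}

A \emph{projection program} consists of rationals $\ell_1,\dots,\ell_m$ and $w_{ij}=w_{ji}\ge0$ for $i\ne j$, with $\sum_i|\ell_i|+\sum_{i<j}w_{ij}\le1$. Its value in dimension $N$ is
\begin{equation}\label{eq:omega}
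\omega_N=\min_{p_1,\dots,p_m}\frac1N\Big(\sum_i\ell_i\Tr p_i+\sum_{i<j}w_{ij}\Tr(p_ip_j)\Big),
\end{equation}
where the $p_i$ are $N\times N$ projections of any rank. Put $\omega_\infty=\inf_N\omega_N$.

\begin{lemma}\label{lem:source}
There is an absolute constant $\eps_0>0$ with the following properties. Given a projection program and a rational $\theta$, it is NP-hard to distinguish $\omega_1\le\theta$ from $\omega_1\ge\theta+\eps_0$. The halting problem reduces to distinguishing $\omega_\infty\le\theta$ from $\omega_\infty\ge\theta+\eps_0$.
\end{lemma}

This is a reformulation of known results, namely the hardness of approximating Max-Cut and $\mathrm{MIP}^*=\mathrm{RE}$. The appendix states them and gives the translation.

We also use Kazhdan's property (T) for $SL_3(\mathbb Z)$ \citep{bekka}. Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary matrices with an off-diagonal $1$ in positions $(1,2)$, $(2,3)$ and $(3,1)$. They generate the group, because their commutators give the other three elementary matrices. Property (T) provides an absolute constant $C_T$ such that, in every orthogonal representation, every vector $v$ lies within $C_T\max_a\|\sigma_av-v\|$ of an invariant vector.

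\section{Problem Formulation}

We use the model of \citet{cheng}, on an arbitrary fixed network and with an arbitrary block length $N$.

\textbf{Data and observations.} The data is a centered random vector $x\in\R^n$ with covariance $\Psi$. Each source observes a prescribed, possibly empty, set of its coordinates. A block $\mathbf x\in\R^n\otimes\R^N$ consists of $N$ independent copies of $x$. A matrix that does not depend on $N$ acts on blocks through its tensor product with $I_N$, and we omit this factor from the notation.

\textbf{Data transmission.} The edge capacity is an integer $Z\ge1$. Each edge carries a vector in $\R^{ZN}$, which is a linear function of what its tail observes or receives.

\textbf{Task objectives.} Receiver $t$ has a task matrix $K^{(t)}$ and forms a linear estimate $\hat{\mathbf x}^{(t)}$ from its incoming edges.

\textbf{Task-aware network coding problem.} The optimal loss per sample is
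\begin{equation}
\cL_N=\inf\ \frac1N\sum_{t\in\cT}\mathbb E\big\|K^{(t)}(\mathbf x-\hat{\mathbf x}^{(t)})\big\|_2^2,
\end{equation}
where the infimum is over all encoders and decoders. Two codes can be run side by side, so $N\cL_N$ is subadditive. Hence $\cL_\infty=\lim_N\cL_N$ exists and equals $\inf_N\cL_N$. On the butterfly, $\cL_1$ is the optimum studied by \citet{cheng}.

An \emph{instance} lists $n$, $\Psi$, $Z$, the observed sets and the task matrices. It is \emph{normalized} if $\Psi=I$ and the task matrices are rational with norm at most one. For normalized instances, $0\le\cL_N\le|\cT|n$.

\section{Analysis}

We first give a lower bound and state the condition on the network under which it is always tight. We then prove that the condition is necessary, even for computability, and that it is sufficient.

\subsection{Lower Bound}

Call two receivers $t,t'$ equivalent if $\rho(\cS,t)=\rho(\cS,t')=\rho(\cS,\{t,t'\})$. This says that $H[t,\cS]$ and $H[t',\cS]$ have the same row space, so it is an equivalence relation. We call its classes $\cT_j$ \emph{groups}. Put $c_j=\rho(\cS,\cT_j)$, which equals $\rho(\cS,t)$ for each $t\in\cT_j$.

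Let $\cS_j$ be the set of sources with a path to $\cT_j$, and let $\Pi_j$ project onto the span of the functionals that they observe. Define
\[
\Gamma_j=\sum_{t\in\cT_j}\Psi^{1/2}K^{(t)\top}K^{(t)}\Psi^{1/2},
\qquad
\cL_{\rm lb}=\sum_j\big(\Tr\Gamma_j-\operatorname{top}_{c_jZ}(\Pi_j\Gamma_j\Pi_j)\big).
\]
By Lemma~\ref{lem:cut}(a), the functionals received by group $j$ span at most $c_jZN$ dimensions. They lie in the range of $\Pi_j\otimes I_N$. Tensoring with $I_N$ repeats each eigenvalue $N$ times, so \eqref{eq:pca} gives $\cL_N\ge\cL_{\rm lb}$ for every $N$.

Every source $s$ satisfies $\rho(s,\cT)\le\sum_{j:\,s\in\cS_j}c_j$. We call the network \emph{decoupled} if
\begin{equation}\label{eq:dec}
\rho(s,\cT)=\sum_{j:\,s\in\cS_j}c_j\qquad\text{for every source }s.
\end{equation}
In words, each source on its own can fill, at the same time, the bottlenecks of all the groups that it reaches.

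\begin{theorem}\label{thm:main}
Fix a network $\mathcal G$.

(a) If $\mathcal G$ is decoupled, then $\cL_N=\cL_{\rm lb}$ for every instance and every $N$. A code of block length one attains this value.

(b) Otherwise there is a constant $\eps=\eps(\mathcal G)>0$ with the following properties. Given a normalized instance and a rational $\theta$, it is NP-hard to distinguish $\cL_1\le\theta$ from $\cL_1\ge\theta+\eps n$. The halting problem reduces to distinguishing $\cL_\infty\le\theta$ from $\cL_\infty\ge\theta+\eps n$.
\end{theorem}

\subsection{Necessary Condition}

Part (b) will follow from a single reduction that works at all block lengths.

\begin{theorem}\label{thm:sim}
Fix a network that is not decoupled, and fix $\eps\in(0,1)$. There are a constant $\gamma>0$ and a polynomial-time algorithm that maps a projection program to a normalized instance and to rationals $\alpha$ and $\beta\ge\gamma n$, such that
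\[
|\cL_N-\alpha-\beta\omega_N|\le\eps\beta\qquad\text{for all }N\ge1.
\]
\end{theorem}

The proof has three steps. We pack the $m$ projections into one, replace the resulting quadratic objective by two nested rank constraints, and find these constraints inside the network. The first two steps use penalties whose weights must not depend on $m$ or $N$.

\begin{lemma}\label{lem:pen}
Let $g$ and $\pi\ge0$ be continuous functions on a compact set of tuples of matrices. Suppose that $g$ is $C\sqrt{rN}$-Lipschitz in the Frobenius norm, and that every point $P$ lies within $C\sqrt{\pi(P)}$ of the zero set of $\pi$. Then for $\kappa>0$,
\[
0\le\min_{\pi=0}g-\min(g+\kappa\pi)\le C^4rN/(4\kappa).
\]
\end{lemma}

\begin{proof}
At every point, $g+\kappa\pi\ge\min_{\pi=0}g-C^2\sqrt{rN\pi}+\kappa\pi$. Minimize the right side over $\sqrt\pi$.
\end{proof}

We will also round matrices to projections. Suppose that a projection $P$ lies within Frobenius distance $\delta$ of a symmetric matrix $P'$. Rounding each eigenvalue of $P'$ to the nearer of $0$ and $1$ gives a projection nearest to $P'$. It lies within $2\delta$ of $P$, and it commutes with every matrix that commutes with $P'$.

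\paragraph{Step 1: one projection.}

\begin{lemma}\label{lem:one}
For each $\eps\in(0,1)$ there are a constant $C$ and a polynomial-time algorithm that maps a projection program to positive integers $h,r$ with $r\le72h$, a rational $\alpha_1$, and rational symmetric $2r\times2r$ matrices $A,B,L$ of norm at most $C$. For every $N$, the value
\[
f_N=\min\Big\{\tfrac1N\big(\Tr(LP)+\Tr(PAPB)\big):\ P\text{ a projection of rank }rN\text{ on }\R^{2rN}\Big\}
\]
satisfies $|f_N-\alpha_1-h\omega_N|\le\eps h$.
\end{lemma}

Copies of a variable will be tied together by an expander, as in \citet{py}. We must also suppress the matrix entries between different variables. For this we separate inequivalent representations by property (T), an idea from operator algebras \citep{wassermann}.

\begin{proof}
\emph{Copies of the variables.} Put $d_i=|\ell_i|+\sum_{j\ne i}w_{ij}+1/m$, so that $\sum_id_i\le3$. Let $h=C_0m^5$, where the integer $C_0\ge9/\eps$ is a large constant. By Chebyshev's estimate, each interval $[\sqrt{hd_i},2\sqrt{hd_i}]$ contains at least $m$ primes. Choose distinct primes $q_i$, one from each interval. Let $X_i$ be the set of points of the projective plane over $\mathbb F_{q_i}$, and let $X$ be the disjoint union of the $X_i$. Since $|X_i|=q_i^2+q_i+1$, we have $hd_i\le|X_i|\le8hd_i$. Put $r=3|X|\le72h$.

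Let $\Lambda$ be a diagonal matrix on $\R^X$ with $\lfloor h|\ell_i|\rfloor$ entries equal to $\operatorname{sign}\ell_i$ in $X_i$, and zeros elsewhere. Let $\Theta$ be the adjacency matrix of a matching with $\lfloor hw_{ij}\rfloor$ edges between $X_i$ and $X_j$. The sets $X_i$ are large enough for both, and both matrices have norm at most one. For a projection $P$ on $\R^X\otimes\R^N$ define
\[
g(P)=\Tr(\Lambda P)+\tfrac12\Tr(P\Theta P\Theta).
\]
If $P=\bigoplus_iI_{X_i}\otimes p_i$, then $g(P)$ differs from $hN$ times the objective in \eqref{eq:omega} by at most $m^2N$.

The group $SL_3(\mathbb Z)$ permutes each $X_i$ two-transitively. For $i\ne j$ it maps onto $SL_3(\mathbb F_{q_i})\times SL_3(\mathbb F_{q_j})$, so it is transitive on $X_i\times X_j$. Call $P$ \emph{invariant} if it commutes with this action. The $N\times N$ blocks of an invariant $P$ are constant on the orbits in $X\times X$. Hence $P$ acts as $I\otimes p_i$, for some projection $p_i$, on the $\R^N$-valued functions that are supported on $X_i$ and sum to zero. These spaces have total codimension $mN$. Thus $P$ differs from $\bigoplus_iI_{X_i}\otimes p_i$ by a matrix of rank at most $mN$ and norm at most one, which changes $g$ by at most $2mN$. Every $\bigoplus_iI_{X_i}\otimes p_i$ is invariant, so
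\begin{equation}\label{eq:inv}
\Big|\min_{P\text{ invariant}}g(P)-hN\omega_N\Big|\le3m^2N\le\eps hN/3.
\end{equation}

\emph{Enforcing invariance.} Consider six projections $P_1,P_2,P_3,Q_1,Q_2,Q_3$ on $\R^X\otimes\R^N$. Let $U_{aa}$ be the permutation matrix of $\sigma_a$, and let $U_{ab}=I$ for $a\ne b$. Put
\[
g_1=\Tr(\Lambda P_1)+\tfrac12\Tr(P_1\Theta P_2\Theta),\qquad
\pi_1=\sum_{a,b=1}^3\|P_a+U_{ab}Q_bU_{ab}^\top-I\|_F^2 .
\]
The terms with $a\ne b$ connect the six projections in a cycle. Therefore every $P_a$ and every $I-Q_b$ is within $3\sqrt{\pi_1}$ of $P_1$. The terms with $a=b$ then give $\|P_1-U_{aa}P_1U_{aa}^\top\|_F\le7\sqrt{\pi_1}$. Apply property (T) to the conjugation action on symmetric matrices, and round. The tuple is then within $O(\sqrt{\pi_1})$, with an absolute constant, of a tuple
\begin{equation}\label{eq:intended}
(P,P,P,I-P,I-P,I-P),\qquad P\text{ an invariant projection}.
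\end{equation}
These tuples form the zero set of $\pi_1$, and on them $g_1=g(P)$. By Lemma~\ref{lem:pen}, there is an integer $\mu=\mu(\eps)$ such that $\min(g_1+\mu^2\pi_1)$ is within $\eps hN/3$ of the minimum in \eqref{eq:inv}.

Now put $\mathbf P=\diag(P_1,P_2,P_3,Q_1,Q_2,Q_3)$. Let $R$ be the symmetric matrix with six block rows whose $(a,3+b)$ block is $\mu U_{ab}$ and whose $(1,2)$ block is $\Theta/2$. Apart from the transposes of these, its other blocks vanish. Any two projections satisfy $\|P+Q-I\|_F^2=\Tr I-\Tr P-\Tr Q+2\Tr(PQ)$. Hence, with $L_0=\diag(\Lambda,0,\dots,0)-3\mu^2I$,
\begin{equation}\label{eq:six}
g_1+\mu^2\pi_1=3\mu^2rN+\Tr(L_0\mathbf P)+\Tr(\mathbf PR\mathbf PR).
\end{equation}

\emph{Enforcing the six blocks.} Let $\mathbf P$ now be an arbitrary projection on $\R^{2rN}$. With $D=\diag(I,2I,\dots,6I)$, put
\[
\pi_2(\mathbf P)=\tfrac12\|D\mathbf P-\mathbf PD\|_F^2=\Tr(D^2\mathbf P)-\Tr(\mathbf PD\mathbf PD).
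\]
The off-diagonal blocks of $\mathbf P$ have total squared norm at most $2\pi_2$. Deleting them and rounding gives a block-diagonal projection within $2\sqrt{2\pi_2}$ of $\mathbf P$. The norms of $L_0$ and $R$ are bounded in terms of $\mu$. By Lemma~\ref{lem:pen}, there is therefore an integer $\nu=\nu(\eps)$ such that adding $\nu^2\pi_2$ to the right side of \eqref{eq:six}, and minimizing over all projections, lowers the minimum by at most $\eps hN/3$.

The two quadratic terms combine into one, because
\[
\Tr(\mathbf PR\mathbf PR)-\nu^2\Tr(\mathbf PD\mathbf PD)=\Tr\big(\mathbf P(R+\nu D)\mathbf P(R-\nu D)\big).
\]
Take $A=R+\nu D$, $B=R-\nu D$, $L=L_0+\nu^2D^2$ and $\alpha_1=-3\mu^2r$. The three errors add up to at most $\eps hN$, which gives the lower bound on $f_N$. The tuples \eqref{eq:intended} give projections of rank exactly $rN$ on which both penalties vanish. So \eqref{eq:inv} gives the upper bound.
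\end{proof}

\paragraph{Step 2: two nested rank constraints.}
For $4r\times4r$ matrices $M_1,M_2$, write $M=\left[\begin{smallmatrix}M_1\\M_2\end{smallmatrix}\right]$ and define
\begin{equation}\label{eq:nested}
F_N=\min\Big\{\tfrac1N\|T-M\otimes I_N\|_F^2:\ T=\left[\begin{smallmatrix}T_1\\T_2\end{smallmatrix}\right],\ \rank T\le3rN,\ \rank T_2\le rN\Big\}.
\end{equation}
Enlarge the row spaces of $T_2$ and $T$ to nested subspaces of dimensions $rN$ and $3rN$. Let $W$ project onto the smaller one, and let $Y$ project onto the orthogonal complement of the larger one. Optimizing $T$ for given subspaces yields
\begin{equation}\label{eq:flag}
NF_N=\min\big\{\Tr(M_1^\top M_1Y)+\Tr(M_2^\top M_2(I-W)):\ YW=0,\ \rank Y=\rank W=rN\big\}.
\end{equation}
This objective is linear in $(Y,W)$. We obtain a quadratic term by forcing $Y$ to depend nonlinearly on $W$.

\begin{lemma}\label{lem:two}
For each $C$ and each $\eps\in(0,1)$ there are an integer $\kappa\ge1$ and a polynomial-time algorithm with the following property. It maps rational symmetric $2r\times2r$ matrices $A,B,L$ of norm at most $C$ to a rational $\alpha_2$ and rational matrices $M_1,M_2$ of norm at most one, such that $|4\kappa F_N-\alpha_2-f_N|\le\eps r$ for all $N$.
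\end{lemma}

\begin{proof}
Let $\eta>0$ be rational with $\eta C\le1/2$, and put $G=(I+\eta B)/2$. Then $I/4\preceq G\preceq3I/4$. For a projection $p$ on $\R^{2rN}$, let $p^G$ project onto the range of $Gp$. If $p=VV^\top$ with $V^\top V=I$, then
\begin{equation}\label{eq:taylor}
p^G=GV(V^\top G^2V)^{-1}V^\top G=p+\eta(Bp+pB-2pBp)+O(\eta^2).
\end{equation}
The error is in operator norm, with a constant that depends only on $C$. Put $L_1=A/(2\eta)$ and $L_2=L+\frac12(AB+BA)+L_1$. By \eqref{eq:taylor},
\begin{equation}\label{eq:quad}
\Tr(L_2p)-\Tr(L_1p^G)=\Tr(Lp)+\Tr(pApB)+O(\eta rN).
\end{equation}
Fix $\eta=\eta(C,\eps)$ so that this error is at most $\eps rN/3$.

Define the isometries
\[
J_1=\begin{bmatrix}I\\0\end{bmatrix},\qquad J_2=\begin{bmatrix}G\\(I-G^2)^{1/2}\end{bmatrix},\qquad\text{so that } J_1^\top J_2=G.
\]
On the pairs $(Y,W)$ allowed in \eqref{eq:flag}, put
\begin{align*}
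g&=\Tr(J_1L_1J_1^\top Y)+\Tr(J_2L_2J_2^\top W),\\
\pi&=\Tr((I-J_1J_1^\top)Y)+\Tr((I-J_2J_2^\top)W).
\end{align*}
The zero set of $\pi$ consists of the pairs
\begin{equation}\label{eq:zero}
Y=J_1(I-p^G)J_1^\top,\qquad W=J_2pJ_2^\top,\qquad\rank p=rN.
\end{equation}

We check that every allowed pair lies within $O(\sqrt\pi)$ of this set. Choose projections $q$ and $p$ of rank $rN$ whose ranges contain those of $J_1^\top Y$ and $J_2^\top W$, respectively. Then $\Tr(J_1qJ_1^\top Y)=\Tr(J_1J_1^\top Y)$, and similarly for $p$. Hence
\[
\|J_1qJ_1^\top-Y\|_F^2+\|J_2pJ_2^\top-W\|_F^2=2\pi.
\]
Since $YW=0$, it follows that $\|qGp\|_F=\|J_1qJ_1^\top J_2pJ_2^\top\|_F\le2\sqrt\pi$. From $p^G=GpG^{-1}p^G$ and $\|G^{-1}\|\le4$ we get $\|qp^G\|_F\le8\sqrt\pi$. The projections $q$ and $I-p^G$ have the same rank, so $\|q-(I-p^G)\|_F^2=2\|qp^G\|_F^2\le128\pi$. This proves the distance bound.

By Lemma~\ref{lem:pen}, there is an integer $\kappa=\kappa(C,\eps)\ge\max(\|L_1\|,\|L_2\|)$ for which $\min(g+\kappa\pi)$ is within $\eps rN/3$ of $\min_{\pi=0}g$. Together with \eqref{eq:quad} and \eqref{eq:zero}, this gives
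\[
\big|\tfrac1N\min(g+\kappa\pi)-\Tr L_1-f_N\big|\le2\eps r/3,
\]
where $\Tr L_1$ is the trace of the $2r\times2r$ matrix. Finally, put
\[
S_1=2\kappa I+J_1L_1J_1^\top+\kappa(I-J_1J_1^\top),\qquad
S_2=2\kappa I-J_2L_2J_2^\top-\kappa(I-J_2J_2^\top).
\]
Both have their eigenvalues in $[\kappa,3\kappa]$. Since $\Tr Y=\Tr W$,
\[
\Tr(S_1Y)+\Tr(S_2(I-W))=g+\kappa\pi+N(6\kappa r-\Tr L_2).
\]
Let $M_i$ be a rational matrix within operator distance $\eps/(1000\kappa)$ of $(S_i/4\kappa)^{1/2}$. It can be computed in polynomial time, because all square roots involved are of well-conditioned matrices. We have $\|M_i\|\le1$, and the rounding changes $4\kappa F_N$ by less than $\eps r/3$. Take $\alpha_2=6\kappa r+\Tr L_1-\Tr L_2$.
\end{proof}

\paragraph{Step 3: embedding in the network.}
There are only three ways in which \eqref{eq:dec} can fail.

\begin{lemma}\label{lem:cases}
A network that is not decoupled contains one of the following configurations.
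\begin{enumerate}
\item[(I)] A source $s$ and a receiver $t$ with $0<\rho(s,t)<\rho(\cS,t)$.
\item[(II)] A set $\cA$ of sources and receivers $t_1,\dots,t_k$, $k\ge2$, such that, with $a_i=\rho(\cA,t_i)$, the deficit $\delta=\sum_ia_i-\rho(\cA,\{t_1,\dots,t_k\})$ is positive, every proper subset of these receivers has deficit zero, and either $k\ge3$ or $a_1>\delta$.
\item[(III)] A source $s$, receivers $t_1,t_2$ and an integer $c\ge1$ with $\rho(s,t_i)=\rho(\cS,t_i)=\rho(s,\{t_1,t_2\})=c$ for $i=1,2$, and $\rho(\cS,\{t_1,t_2\})=2c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (I) does not occur and that $s$ violates \eqref{eq:dec}. Choose one receiver from each group that $s$ reaches. The receiver $t$ chosen from group $j$ has $\rho(s,t)=c_j$, so the chosen set has positive deficit for $\cA=\{s\}$. Take a minimal subset $\{t_1,\dots,t_k\}$ with positive deficit. After relabeling, it gives (II) unless $k=2$ and $a_1=a_2=\delta$. In that case call the common value $c$. The two receivers lie in different groups, so $c<\rho(\cS,\{t_1,t_2\})\le2c$. Equality on the right gives (III). Strict inequality gives (II) with $\cA=\cS$.
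\end{proof}

In each configuration we use up the spare capacity with extra data $z_1,\dots,z_k$ that carries a large weight $\lambda$. The next lemma removes this padding from an arbitrary code. It is proved in the appendix by a Schur complement.

\begin{lemma}\label{lem:pad}
Let $\|T-\diag(M_0,\lambda I)\|_F=\Delta$, where the indices of the identity block are divided into $k$ padding blocks and $\lambda\ge4k$. There is a matrix $T'$ with $\|T'-M_0\|_F\le(1+2\sqrt{k/\lambda})\Delta$ and the following property. Let $J$ be a set of row indices of $M_0$. Suppose that the rows $J$ of $T$, together with the rows of some padding blocks of total size $u$, have rank at most $b+u$. Then the rows $J$ of $T'$ have rank at most $b+\Delta^2/\lambda$. The same holds for columns, with the same $T'$.
\end{lemma}

\begin{lemma}\label{lem:three}
Fix a network, a configuration in it of type (I), (II) or (III), and $\eps\in(0,1)$. There are an integer $\lambda$ and a polynomial-time algorithm that maps rational $4r\times4r$ matrices $M_1,M_2$ of norm at most one to a normalized instance with $n\le8|\mathcal E|r$, such that $|\lambda^2\cL_N-F_N|\le\eps r$ for all $N$.
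\end{lemma}

\begin{proof}
\emph{The instance.} Take $\Psi=I$ and $Z=3r$. The data consists of vectors $y$ or $y_1,y_2$ in $\R^{4r}$, and padding vectors $z_i\in\R^{u_i}$. Receivers that are not mentioned have the zero task. We divide all tasks by $\lambda$ only at the end of the proof.

In cases (I) and (III), put $k=2$. All sources observe $(y_1,z_1)$, and $s$ alone also observes $(y_2,z_2)$.

In case (I), write $a=\rho(s,t)$ and $c=\rho(\cS,t)$. The task of $t$ is $(M_1^\top y_1+M_2^\top y_2,\lambda z_1,\lambda z_2)$, with
\[
u_1=(c-a)Z-2r,\qquad u_2=aZ-r.
\]

In case (III), the task of $t_1$ is $(M_1^\top y_1+M_2^\top y_2,\lambda z_1)$ and the task of $t_2$ is $\lambda z_2$, with
\[
u_1=cZ-3r,\qquad u_2=cZ-r.
\]

In case (II), the sources in $\cA$ observe $(y,z_1,\dots,z_k)$ and the others observe nothing. The task of $t_i$ is $(M_iy,\lambda z_i)$ for $i\le2$, and $\lambda z_i$ for $i\ge3$. Put $u_2=a_2Z-r$. If $k=2$, put $u_1=(a_1-\delta)Z-2r$. If $k\ge3$, put
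\[
u_1=a_1Z-3r,\qquad u_3=(a_3-\delta)Z+r,\qquad u_i=a_iZ\quad(i\ge4).
\]
Removing $t_i$ leaves a set of deficit zero, so $a_i\ge\delta$ for all $i$. In every case the $u_i$ are nonnegative and $n\le8|\mathcal E|r$.

\emph{Converse.} Take any code of block length $N$, and let $T$ be its linear map from the data to the stacked task estimates. After reordering rows, the stacked task matrix is $\diag(M_0,\lambda I)$. Here $M_0=M\otimes I_N$ in case (II), and $M_0=M^\top\otimes I_N$ otherwise. The loss per sample is $\Delta^2/N$, where $\Delta=\|T-\diag(M_0,\lambda I)\|_F$. Lemma~\ref{lem:cut}(a) gives the following bounds on the ranks of submatrices of $T$.
\begin{center}
\begin{tabular}{lllll}
\toprule
Case & Submatrix & Rank at most & Submatrix & Rank at most\\
\midrule
(I) & all of $T$ & $(3r+u_1+u_2)N$ & columns of $y_2,z_2$ & $(r+u_2)N$\\
(II) & all of $T$ & $(3r+\sum_iu_i)N$ & rows of $t_2$ & $(r+u_2)N$\\
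(III) & rows of $t_1$ & $(3r+u_1)N$ & columns of $y_2,z_2$ & $(r+u_2)N$\\
\bottomrule
\end{tabular}
\end{center}
Apply Lemma~\ref{lem:pad}, and transpose the result in cases (I) and (III). We obtain a matrix within $(1+2\sqrt{k/\lambda})\Delta$ of $M\otimes I_N$ that exceeds each rank bound in \eqref{eq:nested} by at most $\Delta^2/\lambda$. Shrink its two nested row spaces to the allowed dimensions, keeping them nested, and project the rows of $M_1\otimes I_N$ and $M_2\otimes I_N$ onto them. Each removed dimension increases the squared error by at most one, since $\|M_i\|\le1$. Therefore
\begin{equation}\label{eq:converse}
F_N\le\big((1+2\sqrt{k/\lambda})^2+2/\lambda\big)\cL_N.
\end{equation}

\emph{Achievability.} We show that $\cL_N\le F_N$. Let $T$ be optimal in \eqref{eq:nested}, with associated projections $Y,W$. Then $T=TW+T(I-Y-W)$. The first summand has rank at most $rN$. The second has rank at most $2rN$, and its lower block is zero. This gives a list of $rN$ \emph{base} functionals and a list of $2rN$ \emph{refinement} functionals, as follows. In case (II), the base spans the rows of $T_2$, and the two lists together span the rows of $T_1$. In cases (I) and (III), the two lists together span the rows of $T^\top$, and the refinement depends only on $y_1$. It suffices to deliver the lists and the padding to the receivers that need them, with arbitrarily small error. We use the transfer matrix $H$ in each of the $ZN$ slots.

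In case (I), the column space of $H[t,s]$ is an $a$-dimensional subspace of the $c$-dimensional column space of $H[t,\cS]$. In a basis adapted to this pair, each slot delivers $a$ arbitrary functionals, sent by $s$, and $c-a$ functionals of $(y_1,z_1)$, sent jointly by all sources. The $aZN$ functionals of the first kind carry the base and $z_2$. The $(c-a)ZN$ of the second kind carry the refinement and $z_1$.

In case (III), keep $c$ independent rows of $H$ at each of $t_1$ and $t_2$. On the columns of $s$, these two sets of rows have the same $c$-dimensional row space. A change of basis at $t_2$ makes them equal there. On all columns, the $2c$ rows are independent. We therefore have $cZN$ scalar channels, each delivering $\phi+\psi$ to $t_1$ and $\phi$ to $t_2$. Here $\phi$ is any functional, and $\psi$ is any functional of $(y_1,z_1)$. On $rN$ channels, let $\phi$ run through the base and let $\psi=0$. There remain $u_2N=(2r+u_1)N$ channels. On these, let $\phi$ run through the coordinates of $\xi z_2$, where $\xi>0$, and let $\psi$ run through the refinement and $z_1$. Receiver $t_2$ recovers $z_2$ exactly. The error at $t_1$ tends to zero with $\xi$.

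In case (II), keep $a_i$ independent rows of $H[t_i,\cA]$. The tuples $(v_1,\dots,v_k)$ that can be delivered in one slot form a subspace of codimension $\delta$. Write its $\delta$ independent equations as $\sum_iE_iv_i=0$. Each $E_i$ has rank $\delta$, since otherwise a nonzero combination of the equations would involve only a proper subset of the receivers. After a change of basis at each receiver, the only constraint is that the first $\delta$ coordinates of the $v_i$ sum to the zero vector. Thus we have $\delta ZN$ \emph{shared} channels, each delivering any $k$ functionals with sum zero, and $(a_i-\delta)ZN$ \emph{private} channels to $t_i$.

If $k=2$, send the base on $rN$ shared channels. The other $u_2N$ channels to $t_2$ carry $z_2$. The private channels to $t_1$ carry the refinement and $z_1$.

If $k\ge3$, use $rN$ shared channels as follows. Receiver $t_2$ gets a base functional, each $t_i$ with $i\ge3$ gets a new coordinate of $\xi z_i$, and $t_1$ gets the negative of their sum. Thus $t_1$ learns the base with an error that tends to zero with $\xi$. On the other shared channels, let $t_3$ get the negative sum, so that all other entries are free. Counting private channels, $t_1$ has $(2r+u_1)N$ free entries and $t_2$ has $u_2N$. Each $t_i$ with $i\ge3$ has $(u_i-r)N$ free entries. These are exactly the numbers of functionals that they still need.

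Hence $\cL_N\le F_N\le\|M\|_F^2\le8r$. By \eqref{eq:converse}, a large enough integer $\lambda\ge4k$, depending only on $k$ and $\eps$, gives $|\cL_N-F_N|\le\eps r$. Dividing all tasks by $\lambda$ normalizes the instance and divides its loss by $\lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Take a configuration from Lemma~\ref{lem:cases}. Apply Lemma~\ref{lem:one} with accuracy $\eps/3$, then Lemma~\ref{lem:two} with accuracy $\eps/216$, then Lemma~\ref{lem:three} with accuracy $\eps/(864\kappa)$. Since $r\le72h$,
\[
|4\kappa\lambda^2\cL_N-\alpha_1-\alpha_2-h\omega_N|\le\eps h.
\]
Divide by $4\kappa\lambda^2$ and put $\beta=h/(4\kappa\lambda^2)$. We have $n\le576|\mathcal E|h$, and $\kappa,\lambda$ depend only on $\eps$ and the network. So $\beta/n$ is bounded below by a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Theorem~\ref{thm:sim} with accuracy $\eps_0/4$, where $\eps_0$ may be taken rational. The estimate is uniform in $N$, so it also holds for $N=\infty$. For $N\in\{1,\infty\}$, the two cases of Lemma~\ref{lem:source} give $\cL_N\le\alpha+\beta(\theta+\eps_0/4)$ and $\cL_N\ge\alpha+\beta(\theta+3\eps_0/4)$. The gap is at least $\gamma\eps_0n/2$.
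\end{proof}

\subsection{Sufficient Condition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For each group $j$, let $H_j$ consist of $c_j$ rows that form a basis of the row space of $H[\cT_j,\cS]$. Every receiver in the group can compute these $c_j$ outputs. The columns of $H_j$ that belong to a source $s$ vanish unless $s\in\cS_j$. Stack these column blocks over all $j$ with $s\in\cS_j$. The resulting matrix has rank $\rho(s,\cT)$, which by \eqref{eq:dec} is its number of rows. So in every slot, $s$ can prescribe its contributions to all these outputs independently.

For group $j$, take $c_jZ$ leading eigenvectors of $\Pi_j\Gamma_j\Pi_j$ within the range of $\Pi_j$, adding zero vectors if that range is too small. Each represents a functional that is a sum of functionals observed by the sources in $\cS_j$. Assign it to one of the $c_jZ$ outputs of the group, and let each source contribute its summand. Every receiver in the group then obtains all these functionals. By \eqref{eq:pca} the loss is $\cL_{\rm lb}$. Hence $\cL_{\rm lb}\le\cL_N\le\cL_1\le\cL_{\rm lb}$.
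\end{proof}

\section{Algorithm}

The groups and condition \eqref{eq:dec} can be determined with $O(|\cT|^2+|\cS|)$ max-flow computations. If the network is decoupled, the last proof gives an optimal code in three steps. Draw the relay coefficients independently from a continuous distribution, which gives Lemma~\ref{lem:cut}(b) with probability one. Compute one eigendecomposition per group. Then solve a linear system at each source.

For all other networks, Theorem~\ref{thm:main} limits both code design and converse proofs.

\begin{corollary}\label{cor:noalg}
For each network that is not decoupled there is $\eps'>0$ such that the following hold for normalized instances.
\begin{enumerate}
\item[(i)] No algorithm approximates $\cL_\infty$ within a factor $1+\eps'$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\cL_1$ within this factor.
\item[(ii)] For every computable function $N_0$ of the instance, there is an instance with $\cL_N\ge\cL_\infty+\eps'n$ for all $N\le N_0$.
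\item[(iii)] For every algorithm that lists valid rational lower bounds on $\cL_\infty$, possibly forever, there is an instance on which all its bounds are at most $\cL_\infty-\eps'n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take a rational $\eps$ as in Theorem~\ref{thm:main}(b), and put $\eps'=\eps/(4|\cT|)$. Since $\cL_N\le|\cT|n$, an approximation as in (i) has additive error at most $\eps n/4$. It would distinguish the two cases of the theorem.

For finite $N$, the number $\cL_N$ is the infimum of a polynomial with rational coefficients. Its comparison with any rational is decidable by Tarski's decision procedure for the reals. If (ii) failed, we could distinguish the two cases for $\cL_\infty$ by testing whether $\min_{N\le N_0}\cL_N<\theta+\eps n/2$. If (iii) failed, we could search in parallel for an $N$ with $\cL_N<\theta+\eps n/2$ and for a listed lower bound above $\theta+\eps n/2$. Only the first search succeeds in the first case, and only the second in the second.
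\end{proof}

In particular, block coding is useless on every instance if and only if the network is decoupled. Part (iii) applies to cut-set bounds and to every effective hierarchy of semidefinite relaxations for $\cL_\infty$.

\section{Examples}

The butterfly has sources $1,2$, receivers $3,4$, and edges $(1,3)$, $(2,4)$, $(1,5)$, $(2,5)$, $(5,6)$, $(6,3)$, $(6,4)$. Each receiver forms its own group with $c_j=2$, while $\rho(1,\cT)=2<4$. So it is not decoupled, and it is hard for two separate reasons.

\begin{corollary}
The conclusions of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:noalg} hold on the butterfly under either of the following restrictions: only one receiver has a nonzero task, or both sources observe all the data.
\end{corollary}

\begin{proof}
The reduction works with any configuration. We have $\rho(2,3)=1<2=\rho(\cS,3)$, which is (I), and its instances have $K^{(4)}=0$. We also have (II) with $\cA=\{1,2\}$, $k=2$, $a_1=a_2=2$ and $\delta=1$. In its instances both sources observe everything.
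\end{proof}

Deleting the edges $(1,3)$ and $(2,4)$ leaves a decoupled network, since the receivers then form one group with $c_1=1$. Restoring either edge creates configuration (I).

Two sensors, each with one edge to a fusion center, also form configuration (I). Hence the optimal distortion of the two-terminal distributed Karhunen--Lo\`eve transform, with a linear task and unrestricted block length, is uncomputable.

\textbf{Limitation.} The results concern linear codes. They extend to arbitrary decoders for Gaussian data, since conditional means are then linear, but they say nothing about codes limited by bit rate. They are worst-case statements. The constant $\eps$ is small, and we have not tried to optimize it.

\section{Conclusion}

On a fixed network, task-aware linear coding is either solved by PCA at block length one, or it is NP-hard to approximate at block length one and uncomputable in the limit. A max-flow test decides which case applies. The butterfly is in the second case, so exact solutions there must rely on assumptions about the tasks or the data, such as those of \citet{cheng}. It remains open what the best approximation factor on the butterfly is, and how much block coding can gain on it.

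\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:source}}

\emph{Dimension one.} There is an absolute $\eps_1>0$ such that, given a graph with edge set $E$ and a rational $c$, it is NP-hard to distinguish a maximum cut of size at least $c|E|$ from one of size at most $(c-\eps_1)|E|$ \citep{hastad}. The objective $\frac1{4|E|}\sum_{ij\in E}(2p_ip_j-p_i-p_j)$ defines a projection program. Its value $\omega_1$ is the size of a maximum cut divided by $-4|E|$.

\emph{Unrestricted dimension.} Write $\tau=\Tr/N$. A game consists of finitely many questions, $a$ answers, a rational distribution $\pi$ on pairs of questions, and a set of losing answer pairs for each pair of questions. A strategy assigns to each question $q$ complex $N\times N$ projections $p_{q1},\dots,p_{qa}$ with sum $I$. It loses with probability
\[
\operatorname{lose}(p)=\sum_{q,q'}\pi(q,q')\sum_{(i,j)\text{ losing for }(q,q')}\tau(p_{qi}p_{q'j}).
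\]
We use two known results.

First, there are constants $a$ and $\eps_2>0$, and a computable map from Turing machines to games with $a$ answers, with the following property. The infimum of $\operatorname{lose}(p)$ over all dimensions and strategies is $0$ if the machine halts, and is at least $\eps_2$ otherwise. This is the theorem of \citet{ji}, with the bounded number of answers obtained by \citet{dong}; see also \citet{culf}. Lemma 6 of \citet{wydaeghe} gives it with $a=4$ and $\eps_2=10^{-4}$.

Second, if projections $p_1,\dots,p_a$ satisfy $\tau((\sum_ip_i-I)^2)=\delta^2$, then there are projections $p'_i$ with sum $I$ and $\sum_i\tau((p_i-p'_i)^2)\le C_a\delta$, where $C_a$ depends only on $a$. This is Theorem C of \citet{mss} for $0<\delta<1$, and it is trivial for other $\delta\ge0$.

Now drop the requirement that the projections of a question sum to $I$. Let $\bar\pi$ be the average of the two marginals of $\pi$, and consider
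\[
e(p)=\operatorname{lose}(p)+\kappa\sum_q\bar\pi(q)\delta_q^2,
\]
where
\[
\delta_q^2=\tau\Big(\big(\textstyle\sum_ip_{qi}-I\big)^2\Big)=1-\sum_i\tau(p_{qi})+2\sum_{i<j}\tau(p_{qi}p_{qj}).
\]
By the second result and the Cauchy--Schwarz inequality, every family $p$ can be rounded to a strategy $p'$ with $\operatorname{lose}(p')\le\operatorname{lose}(p)+C'_a\sum_q\bar\pi(q)\delta_q^{1/2}$. Fix an integer $\kappa$ such that $C'_a\delta^{1/2}\le\eps_2/2+\kappa\delta^2$ for all $\delta\ge0$. If the machine does not halt, then $e(p)\ge\eps_2/2$ for every family $p$. If it halts, the infimum of $e$ is zero. This remains true over real projections, because viewing $\mathbb C^N$ as $\R^{2N}$ preserves all the normalized traces involved.

Finally, $(e-\kappa)/((1+\kappa)a^2)$ is the objective of a projection program. Indeed, a term $\tau(p_{qi}p_{qi})$ is linear, all remaining quadratic coefficients are nonnegative, and the absolute values of the coefficients sum to at most one. Both reductions have an absolute constant gap, and we let $\eps_0$ be the smaller one. \qed

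\subsection{Proof of Lemma~\ref{lem:pad}}

Let $E_i$ consist of the rows of $T-\diag(M_0,\lambda I)$ in padding block $i$. Within that block, keep the span of the eigenvectors of $E_iE_i^\top$ with eigenvalue at most $\lambda$. In total at most $\Delta^2/\lambda$ dimensions are discarded. Compress both the rows and the columns of each padding block to the kept subspace. This does not increase any of the ranks in the statement. Write the compressed matrix as
\[
\begin{bmatrix}T_{00}&T_{01}\\T_{10}&T_{11}\end{bmatrix},
\]
where $T_{00}$ is the block that corresponds to $M_0$. There are $k$ padding blocks, so $\|T_{10}\|$ and $\|T_{11}-\lambda I\|$ are at most $\sqrt{k\lambda}\le\lambda/2$. Hence $T_{11}$ is invertible, with $\|T_{11}^{-1}\|\le2/\lambda$. Put $T'=T_{00}-T_{01}T_{11}^{-1}T_{10}$. Since $\|T_{00}-M_0\|_F$ and $\|T_{01}\|_F$ are at most $\Delta$,
\[
\|T'-M_0\|_F\le\Delta+\Delta\cdot\frac2\lambda\sqrt{k\lambda}=(1+2\sqrt{k/\lambda})\Delta.
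\]
For the ranks, use the invertible column operation
\[
\begin{bmatrix}T_{00}&T_{01}\\T_{10}&T_{11}\end{bmatrix}
\begin{bmatrix}I&0\\-T_{11}^{-1}T_{10}&T_{11}^{-1}\end{bmatrix}
=\begin{bmatrix}T'&T_{01}T_{11}^{-1}\\0&I\end{bmatrix}.
\]
It preserves the rank of every set of rows. Take the rows $J$ and the kept rows of the chosen padding blocks, of which there are at least $u-\Delta^2/\lambda$. On the right side, their rank is at least $u-\Delta^2/\lambda$ plus the rank of the rows $J$ of $T'$. By hypothesis it is at most $b+u$. This proves the claim for rows. The corresponding row operation produces the same Schur complement $T'$ and proves the claim for columns. \qed

\end{document}
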